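# LOCAL MINIMAX FUSION OF EXPERTS, SOME OF WHOM ARE WRONG: SHARP FINITE SAMPLE ERROR BOUNDS WITH APPLICATIONS TO OUTLIERS AND SPARSE REGRESSION

Claude

*Autonomous unpublished manuscript*

A function is to be estimated at a query point from $k$ noisy measurements. Each of $m$ experts asserts that it lies in some class, and an unknown set of $s$ of these assertions is false. Suppose that, whichever $S$ experts are dismissed, the assertions of the rest yield an affine estimator with standard deviation at most $\lambda$ and bias at most $\beta$. For Gaussian noise of known covariance we construct one estimator which works for all $s\le S/4$. Outside an event of probability at most $(S/em)^S$, its error is a fluctuation no larger in distribution than a normal one of standard deviation $\lambda$, plus a term bounded by

$$\beta+8\lambda s\sqrt{\log(em/S)/S}.$$

Nothing else is assumed about the classes or the design. For $4s\le S\le m/2$ the added term has the best possible order in the worst case over problems. For sub-Gaussian noise of unknown law the sharp order has $\log(em/s)$ in place of $\log(em/S)$. We then find the minimax error under Gaussian noise and adversarial outliers for every convex class and design that tolerates the deletion of a fixed fraction of the data. We also improve the error bound for one coefficient in sparse regression with Gaussian predictors and known noise level. The estimators are explicit, but we do not claim that they can be computed efficiently.

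**CONTENTS**

I. Introduction and Summary
II. Local Estimation with Unreliable Context
III. Fusion Solution for Gaussian Noise; the Square Law
IV. Fusion When the Noise Law Is Unknown; Class Membership Probabilities
V. Examples Showing That Neither Bound Can Be Improved
VI. Applications to Outliers and to Sparse Regression
VII. Remarks on Weaker Noise Assumptions and on Computation

## I. Introduction and Summary

In high dimensions few training points lie near a query, so a guaranteed error bound there must rest on side information about the unknown function. Jones [12] calls this information *context* and derives best affine estimators for several kinds of it. Each of his bounds is only as reliable as the context behind it.

In Section VI of [12] he therefore lets many experts supply models and allows each to be wrong with a small probability. He proposes that fusing them, with protection against such errors, may offer a way around the curse of dimensionality. His fused estimator is affine, and it requires a default bound on how wrong an expert can be. In Section VIII he observes that outliers will call for nonlinear estimators.

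We determine what wrong experts cost. Our formulation differs from that of [12] in two respects: all experts speak about the same function, and a wrong expert may be wrong by any amount. It includes outliers, where expert $j$ asserts that response $j$ is uncorrupted. It also includes sparse regression, where expert $i$ asserts that feature $i$ is irrelevant.

The natural benchmark is a statistician who loses some experts but knows that the remaining ones are right. How many must he lose before he does no better than we can with $s$ unidentified wrong ones? Under Gaussian noise, up to constant factors and in the worst case over problems, the answer for $m\ge s^2$ is

$$s^2\log(em/s^2).$$

This quantity is familiar as the minimax risk for estimating the sum of a sparse vector [6]. We show that it governs the fusion of arbitrary models.

Section III proves the main bound, which gives the whole trade-off between the number of experts lost and the resulting error. Section IV treats noise of unknown law, including the two class problem. Section V shows that both bounds are sharp. Section VI gives the applications, and can be read directly after Section III.

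## II. Local Estimation with Unreliable Context

### A. Statement of Problem and Review of Earlier Solution Methods

We observe

$$Y=\theta(f)+N\in R^k \tag{1}$$

and wish to estimate $f(0)$. The entries of $\theta(f)$ are values of $f$ at design points, or integrals of $f$ against known weights. They are normalized so that, in the Gaussian case, $N$ is standard normal. Any other linear functional may replace $f(0)$. Norms are Euclidean, logarithms are natural, and $\Phi$ is the standard normal distribution function.

We know that $f$ lies in a class $\mathcal C_0$. Expert $i$, for $i=1,\dots,m$, asserts that $f\in\mathcal C_i$. Write

$$J(f)=\{i:f\notin\mathcal C_i\},\qquad s(f)=|J(f)|,\qquad \mathcal C(T)=\{f\in\mathcal C_0:J(f)\subseteq T\}.$$

Thus $\mathcal C(T)$ is the context that remains when the experts in $T$ are dismissed. Three earlier approaches are relevant.

*1. Affine minimax estimation* ([18], [9], [12]). For one convex class and Gaussian noise, Donoho [9] showed that affine estimators are nearly minimax. However, an affine estimator has the same worst bias on a union of classes as on its convex hull. With even one unbounded outlier, that hull permits arbitrary corruption of every response.

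*2. Search over a union of convex sets.* Cai and Low [4] treat a union of $K$ convex classes, at the price of a factor of order $\sqrt{\log K}$ in the noise level. See also Juditsky and Nemirovski [13]. Here $K=\binom ms$, so the factor is $\sqrt{s\log(em/s)}$, however redundant the experts may be. These are the closest general results known to us. Their order corresponds to the case $S=4s$ of Theorem I.

*3. Methods for special structures.* Sharper answers are known for the sum of a sparse vector [6], for one coefficient in sparse regression ([22], [20], [11], [3]), and for contaminated location problems ([10], [5]). Contaminated responses in linear regression are studied in [21] and [8]. These arguments use the particular form of their models.

### B. The Benchmark of the Informed Statistician

Fix an integer $S$ with $1\le S\le m$, and numbers $\lambda>0$, $\beta\ge0$. Our only structural assumption is the following.

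**(A)** For every set $T$ of $S$ experts there are $w_T\in R^k$ and $w_T^*\in R$ such that $\|w_T\|\le\lambda$ and

$$|w_T^*+w_T\cdot\theta(f)-f(0)|\le\beta\qquad\text{for all } f\in\mathcal C(T).$$

Subtracting two instances gives

$$\big|\,w_T\cdot(\theta(f)-\theta(h))-(f(0)-h(0))\,\big|\le2\beta\qquad\text{for } f,h\in\mathcal C(T). \tag{2}$$

As in [12], let the *local complexity* $\mathcal L(T)$ be the least worst case mean squared error of an affine estimator over $\mathcal C(T)$. Put $\mathcal L_S=\max_{|T|=S}\mathcal L(T)$. If $0<\mathcal L_S<\infty$, then (A) holds with $\lambda=\beta=\sqrt{\mathcal L_S}$.

## III. Fusion Solution for Gaussian Noise; the Square Law

Put

$$H=S\log(em/S),\qquad \kappa=\frac{8\lambda\sqrt H}{S}=8\lambda\sqrt{\frac{\log(em/S)}{S}} .$$

**Theorem I (Fusion under Gaussian noise)** Assume (A) and let $N$ be standard normal. There are $\lambda$-Lipschitz functions $F$ and $G$ and a function $\xi\ge0$ on $R^k$ such that

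$$\big|F(\theta(f)+u)-f(0)-G(u)\big|\le\beta+\kappa\,s(f)+\xi(u) \tag{3}$$

for every $u\in R^k$ and every $f\in\mathcal C_0$ with $s(f)\le S/4$. Moreover

$$P(|G(N)|>\lambda z)\le2\Phi(-z)\ \ (z\ge0),\qquad P(\xi(N)>0)\le e^{-H},\qquad E\,\xi(N)^2\le8\lambda^2e^{-H}.$$

In particular, if $s(f)\le s\le S/4$, then for all $z\ge0$

$$P\big(|F(Y)-f(0)|>\beta+\kappa s+\lambda z\big)\le2\Phi(-z)+e^{-H}. \tag{4}$$

If also $S\ge4$, the root mean squared error is at most $\beta+\kappa s+1.4\lambda$.

The estimator $F$ does not depend on $s$ or $z$. Since (3) holds for every $u$, the conclusions remain true when $f$ is chosen after the noise has been seen.

A direct search over all sets of $S$ experts would cost about $\lambda\sqrt H$. The idea of the proof is to pay this cost only once for a whole chain of about $S/s$ comparisons, so that each comparison bears a fraction $s/S$ of it.

---

*proof of Theorem I:* We may assume that some $f$ has $s(f)\le S/4$. Define

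$$g^+(u)=\max_{|T|=S}w_T\cdot u,\qquad g^-(u)=\min_{|T|=S}w_T\cdot u .$$

Both functions are $\lambda$-Lipschitz.

*Step 1: chains.* A *chain* $c$ is a finite, possibly empty, list of pairs $(f_i,h_i)$ of members of $\mathcal C_0$. Its length, displacement and gain are

$$t(c)=\sum_i\big(s(f_i)+s(h_i)\big),\qquad a(c)=\sum_i\big(\theta(f_i)-\theta(h_i)\big),$$

$$v(c)=\sum_i\big(f_i(0)-h_i(0)-2\beta\big)-\kappa\,t(c).$$

If $t(c)\le S$, one set $T$ of $S$ experts contains all the $J(f_i)$ and $J(h_i)$. Summing (2) over the chain gives $w_T\cdot a(c)\ge v(c)+\kappa t(c)$. Hence

$$g^+(u+a(c))-v(c)\ \ge\ g^-(u)+\kappa\,t(c). \tag{5}$$

For $0\le r\le S$ define

$$G_r(u)=\inf_{t(c)\le r}\big[\,g^+(u+a(c))-v(c)\,\big].$$

By (5) and the empty chain, $g^-\le G_r\le g^+$. So $G_r$ is finite. It is $\lambda$-Lipschitz, being an infimum of such functions.

*Step 2: long chains rarely matter.* Separating the chains of length at most $S/2$ from the others, (5) gives

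$$G_S\ge\min\{G_{S/2},\ g^-+\kappa S/2\}.$$

Since $G_{S/2}\le g^+$, it follows that

$$G_S\ \ge\ G_{S/2}-\xi,\qquad\text{where }\ \xi=(g^+-g^--\kappa S/2)_+ . \tag{6}$$

*Step 3: the estimator.* Let

$$F_0(y)=\inf_{s(h)\le S/4}\big[\,h(0)+\kappa\,s(h)+G_{S/2}(y-\theta(h))\,\big].$$

Take $y=\theta(f)+u$ with $s(f)\le S/4$. The choice $h=f$ gives

$$F_0(y)\le f(0)+\kappa\,s(f)+G_{S/2}(u).$$

Now let $h$ be any function with $s(h)\le S/4$. Appending the pair $(f,h)$ to a chain of length at most $S/2$ produces a chain of length at most $S$. Also $u+\theta(f)-\theta(h)=y-\theta(h)$. Therefore

$$G_S(u)\le G_{S/2}(y-\theta(h))-f(0)+h(0)+2\beta+\kappa\big(s(f)+s(h)\big).$$

Rearranging, taking the infimum over $h$ and using (6), we obtain

$$F_0(y)\ge f(0)-2\beta-\kappa\,s(f)+G_{S/2}(u)-\xi(u).$$

So $F_0$ is finite and $\lambda$-Lipschitz. Let $\mu$ be a median of $G_{S/2}(N)$, and put

$$G=G_{S/2}-\mu,\qquad F=F_0+\beta-\mu .$$

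The two bounds on $F_0$ give (3).

*Step 4: probabilities.* The Gaussian isoperimetric inequality ([2], [19]) states that a $\lambda$-Lipschitz function of $N$ exceeds its median by more than $\lambda z$ with probability at most $\Phi(-z)$. Applied to $\pm G$, it gives the tail bound for $G(N)$, and hence $E\,G(N)^2\le\lambda^2$.

Since $\kappa S/2=4\lambda\sqrt H$, we have

$$\xi(u)\le2\Big(\max_T|w_T\cdot u|-2\lambda\sqrt H\Big)_+ .$$

There are at most $e^H$ sets $T$, and $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge 0$. So for $x\ge0$

$$P(\xi(N)>2\lambda x)\le e^{H}e^{-(2\sqrt H+x)^2/2}\le e^{-H}e^{-x^2/2}.$$

Setting $x=0$, and then integrating, gives the two claims about $\xi$. Inequality (4) follows. Finally, $H\ge S\ge4$ gives $\sqrt8\,e^{-H/2}<0.4$, which proves the mean squared error bound. **QED**

The infimal convolutions above descend from McShane's extension formula [17]. Lipschitz extensions with respect to the number of altered records are used in differential privacy [14]. What is specific to our argument is that differences of admissible functions can be added in (5), and that Step 2 then makes one function $G$ serve for all $s$.

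In terms of local complexity, Theorem I reads

$$\text{root mean squared error}\ \le\ \Big(2.4+8s\sqrt{\log(em/S)/S}\,\Big)\sqrt{\mathcal L_S}\qquad(4\le 4s\le S\le m). \tag{7}$$

Suppose $m\ge s^2$ and take $S=4\lceil s^2\log(em/s^2)\rceil$. If $S\le m$, the factor in (7) is at most $6.4$. If $S>m$, we may dismiss all the experts and attain $\mathcal L_m$. This is the sufficiency half of the square law stated in the introduction.

Constants are preserved as well. When $s^2\log(em/S)/S\to0$ and $S\to\infty$, the interval (4) has half-width $\beta+\lambda(z+o(1))$ and coverage at least $1-2\Phi(-z)-o(1)$. In the limit this is the informed statistician's guarantee.

## IV. Fusion When the Noise Law Is Unknown; Class Membership Probabilities

The median $\mu$ in Theorem I is computed from the noise law. Suppose now that we know only

$$E\exp(v\cdot N)\le\exp(\|v\|^2/2)\qquad\text{for all }v\in R^k. \tag{8}$$

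This covers the two class problem of [12]. There $f$ is a class probability and the labels are independent, and (8) holds by Hoeffding's lemma once the 0-1 labels are multiplied by 2.

**Theorem II (Fusion under sub-Gaussian noise)** Assume (A) and let $0<\varepsilon<1$. Put $\rho(0)=0$ and

$$\rho(j)=2\lambda\sqrt{\frac{j\,\big(j\log(3em/j)+\log(1/\varepsilon)\big)}{S}},\qquad 1\le j\le m .$$

There are an estimator $F$ and a vector $w$ with $\|w\|\le\lambda$ having the following property. Under every noise law satisfying (8), with probability at least $1-\varepsilon$,

$$|F(\theta(f)+N)-f(0)-w\cdot N|\le\beta+2\rho(s(f))$$

simultaneously for all $f\in\mathcal C_0$ with $s(f)\le S/4$.

---

*proof of Theorem II:* For $|T|\le S$ let $W_T$ be the set of all vectors that satisfy (2) in place of $w_T$. It is closed and convex, and it shrinks as $T$ grows. By (A) it contains a vector of norm at most $\lambda$.

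Redefine $w_T$ as the point of least norm in $W_T$. If $T\subseteq T'$, then $w_{T'}\in W_T$, so $w_T\cdot(w_{T'}-w_T)\ge0$. Hence

$$\|w_{T'}-w_T\|^2\le\|w_{T'}\|^2-\|w_T\|^2. \tag{9}$$

Choose $T_0$ to maximize $\|w_T\|^2-2\lambda^2|T|/S$ over $|T|\le S$. The maximum is nonnegative, so $|T_0|\le S/2$. Put $w=w_{T_0}$ and, for $|U|\le S/2$, put $d_U=w_{T_0\cup U}-w$. Maximality and (9) give

$$\|d_U\|^2\le2\lambda^2|U|/S .$$

Let $\Omega$ be the event that $|d_U\cdot N|\le\rho(|U|)$ for all such $U$. By (8), a given $U$ of size $j\ge1$ violates this with probability at most $2\varepsilon(j/3em)^j$. There are at most $(em/j)^j$ sets of that size. So $\Omega$ fails with probability at most $\sum_{j\ge1}2\varepsilon3^{-j}=\varepsilon$.

Define

$$g(u)=\max_{|U|\le S/2}\big[\,(w+d_U)\cdot u-\rho(|U|)\,\big],$$

$$F(y)=\beta+\inf_{s(h)\le S/4}\big[\,h(0)+2\rho(s(h))+g(y-\theta(h))\,\big].$$

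On $\Omega$ we have $g(N)=w\cdot N$, so the choice $h=f$ gives the required upper bound on $F$.

For the lower bound, fix $h$ and take $U=J(f)\cup J(h)$. Since $\rho(j)$ increases and $\rho(j)/j$ decreases, $\rho(|U|)\le\rho(s(f))+\rho(s(h))$. Apply (2) to the set $T_0\cup U$. On $\Omega$ it yields

$$g(N+\theta(f)-\theta(h))\ge w\cdot N+f(0)-h(0)-2\beta-2\rho(s(f))-2\rho(s(h)).$$

Substituting in the definition of $F$ gives the lower bound. The same two bounds at $N=0$ show that $F$ is finite at a point. As an infimum of $\lambda$-Lipschitz functions, it is then finite and continuous everywhere. **QED**

For fixed $\varepsilon$ the added term has order $\lambda s\sqrt{\log(em/s)/S}$. Thus the fused estimator equals the truth plus one fixed linear form in the noise, up to a remainder controlled uniformly in $f$.

In the corruption model of [12] each expert is wrong independently with probability $\pi_0$. If $S\ge8\pi_0m$, Chernoff's bound gives $s(f)\le S/4$ except with probability $e^{-S/24}$. Both theorems then apply, with no default bound on the wrong experts.

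## V. Examples Showing That Neither Bound Can Be Improved

**Theorem III (Lower bounds)** Let $1\le s\le S\le m/2$. In each of the following cases there is a linear model, with experts who assert linear equations, in which (A) holds with $\lambda=1$ and $\beta=0$.

(a) The noise is standard normal. For every estimator there is an $f$ with $s(f)\le s$ at which the error is at least

$$\tfrac1{10}\,s\sqrt{\log(em/S)/S}$$

with probability at least $1/4$.

(b) The noise has independent coordinates and is known only to satisfy (8). For every estimator there are an $f$ with $s(f)\le s$ and such a noise law for which the error is at least

$$\tfrac1{15}\,s\sqrt{\log(3em/s)/S}$$

with probability at least $1/4$.

---

*proof of Theorem III:* (a) Put $L=\log(m/S)\ge\log2$ and $M=\lfloor e^{sL/2}\rfloor$. Draw sets $J_1,\dots,J_M$ of $s$ experts independently and uniformly.

A fixed set $T$ of size $S$ contains a given $J_j$ with probability at most $e^{-sL}$. So it contains at least $r=\lceil5S/s\rceil$ of them with probability at most

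$$(Me^{-sL})^r\le e^{-5SL/2}.$$

There are at most $e^{S(1+L)}$ sets $T$, and $5L/2>1+L$. We can therefore fix the $J_j$ so that every such $T$ contains fewer than $5S/s$ of them.

Let $\theta$ range over $R^M$, and let the target be $(5S/s)^{-1/2}\sum_j\theta_j$. Expert $i$ asserts that $\theta_j=0$ whenever $i\in J_j$. On $\mathcal C(T)$ the vector $\theta$ is supported on $\{j:J_j\subseteq T\}$. Summing those responses and multiplying by $(5S/s)^{-1/2}$ verifies (A).

Compare $\theta=0$ with $\theta=Ae_j$, where $j$ is uniform and $A^2=\log(1+M)\ge sL/2$. Under the alternative exactly $s$ experts are wrong. The chi-squared divergence of the mixture from the null is $(e^{A^2}-1)/M=1$, so their total variation distance is at most $1/2$.

Consequently, at one of these parameters, any estimator errs by at least half the gap between the two targets with probability at least $1/4$. Half the gap is

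$$\frac A2\sqrt{\frac s{5S}}\ \ge\ s\sqrt{\frac L{40S}}\ \ge\ \frac s{10}\sqrt{\frac{1+L}S}.$$

(b) We add a second example, a version of the usual lower bound for a contaminated sub-Gaussian mean. Let $k=2S$ and $\theta_j=\mu+v_j$, with target $\sqrt S\,\mu$. Expert $j\le2S$ asserts $v_j=0$, and the other experts assert nothing. Averaging $S$ responses outside $T$ and multiplying by $\sqrt S$ verifies (A).

Let $B_j$ be independent Bernoulli variables with mean $p=s/(4S)\le1/4$, and put $A=\sqrt{\log(1/p)}$. The Kearns–Saul inequality ([15], [1]) states that

$$E\,e^{x(B_j-p)}\le\exp\Big(\frac{(1-2p)\,x^2}{4\log((1-p)/p)}\Big).$$

Since $(1-p)/p\ge p^{-1/2}$, the noise $N_j=A(B_j-p)$ satisfies (8).

The data $Y_j=A(B_j-p)$ arise from $\mu=0$ and $v=0$ with this noise. They also arise from $\mu=-Ap$ and $v=AB$ with zero noise. The second explanation has at most $s$ wrong experts with probability at least $1/2$, because $E\sum_jB_j=s/2$.

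So under one of these explanations any estimator errs, with probability at least $1/4$, by at least

$$\tfrac12\sqrt S\,Ap=\tfrac18\,s\sqrt{\log(4S/s)/S}.$$

Finally, $\log(em/S)+\log(4S/s)\ge\log(3em/s)$. Taking whichever of the two examples gives the larger bound proves (b). **QED**

In example (a) we have $\mathcal L_S\le1$. A single normal observation of an unrestricted mean shows that the constant term in (7) is needed too. Hence, for Gaussian noise and $4s\le S\le m/2$, the largest possible ratio of minimax root mean squared error to $\sqrt{\mathcal L_S}$ has exact order

$$1+s\sqrt{\log(em/S)/S}.$$

To obtain the necessity half of the square law, put $\Lambda=\log(em/s^2)\ge1$ and suppose that $S=\eta s^2\Lambda$ with $\eta\le1$. Then $\log(em/S)\ge\Lambda-\log\Lambda\ge\Lambda/2$. The ratio is therefore at least a constant times $\eta^{-1/2}$.

## VI. Applications to Outliers and to Sparse Regression

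### A. Minimax Error over a Convex Class with Adversarial Outliers

Let $f$ belong to a nonempty convex class $\mathcal C$, let $\theta$ be linear, and let $N$ be standard normal. An opponent, who sees $f$ and $N$ and may randomize, replaces at most $s$ responses by arbitrary numbers. Let $R(s)$ be the minimax root mean squared error.

For a set $T$ of deleted responses, Donoho's modulus [9] is

$$\omega_T(z)=\sup\Big\{f(0)-h(0):\ f,h\in\mathcal C,\ \sum_{j\notin T}(\theta_j(f)-\theta_j(h))^2\le z^2\Big\}.$$

Write $\omega=\omega_\emptyset$. Convexity gives $\omega(cz)\le c\,\omega(z)$ for $c\ge1$.

**Theorem IV (Outliers)** Let $4\le S\le k$ and $s\le S/4$. Then

$$\tfrac16\,\omega\Big(1+\frac s{\sqrt k}\Big)\ \le\ R(s)\ \le\ 9\max_{|T|=S}\omega_T\Big(1+s\sqrt{\frac{\log(ek/S)}S}\Big).$$

In particular, suppose that $S=\lceil\alpha k\rceil$ with $0<\alpha<1$, and that $\omega_T\le K\omega$ whenever $|T|=S$. Then $R(s)$ has exact order $\omega(1+s/\sqrt k)$, with constants depending only on $\alpha$ and $K$.

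---

*proof of Theorem IV:* For the upper bound put $z=1+s\sqrt{\log(ek/S)/S}$. Let $D>0$ be any finite number with $\omega_T(z)\le D$ for all $|T|=S$.

We first recover the affine estimators, as in [9]. Fix $T$ and discard its coordinates. The pairs $(a,\eta)=(\theta(f)-\theta(h),\,f(0)-h(0))$ form a convex set containing the origin. This set is disjoint from $\{\|a\|\le z,\ \eta>D\}$.

A hyperplane separates the two sets. Its $\eta$-coefficient is nonzero, because the projection of the second set onto the $a$-coordinates has the origin in its interior. So there is a vector $w_T$, which we extend by zero on $T$, such that

$$\eta-w_T\cdot a\le D-z\|w_T\|$$

for all our pairs. The origin gives $\|w_T\|\le D/z$. Also $f(0)-w_T\cdot\theta(f)$ oscillates by at most $D$ on $\mathcal C$, so a suitable constant term makes the bias at most $D/2$.

Now take $(f,v)$ as the unknown, with noiseless data $\theta(f)+v$, and let expert $j$ assert $v_j=0$. Condition (A) holds with $m=k$, $\lambda=D/z$ and $\beta=D/2$. Theorem I allows $v$ to depend on $N$, and gives

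$$R(s)\le D/2+(D/z)\big(1.4+8(z-1)\big)\le9D .$$

For the lower bound take $f,h\in\mathcal C$ with $\|\theta(f)-\theta(h)\|\le\max(1,s/\sqrt k)$. There are two cases.

If this distance is at most 1, the two clean samples can be coupled to agree with probability at least $2\Phi(-1/2)>0.6$.

Otherwise couple them optimally, coordinate by coordinate. The expected number of disagreements is at most

$$\|\theta(f)-\theta(h)\|_1/\sqrt{2\pi}<0.4\,s .$$

So with probability at least $0.6$ the opponent can turn the sample from $f$ into the sample from $h$.

In both cases the two mean squared errors sum to at least $0.3(f(0)-h(0))^2$. Hence

$$R(s)\ge\sqrt{0.15}\ \omega\big(\max(1,s/\sqrt k)\big)\ge\tfrac16\,\omega(1+s/\sqrt k).$$

The last assertion of the theorem follows from $\omega(cz)\le c\,\omega(z)$. **QED**

In a linear model, $\omega_T(z)$ is $z$ times the standard error of least squares computed without the responses in $T$. Suppose that deleting a fixed fraction of the data inflates this standard error by at most a constant factor. Then the minimax error is the full sample standard error times a factor of order $1+s/\sqrt k$.

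For a location parameter this is the order $k^{-1/2}+s/k$ attained by the median. Theorem IV extends it, with no logarithmic loss and no separate restriction on the number of regressors.

For example, take $d\le k/4$ independent standard normal regressors. An $n\times d$ standard normal matrix has all its singular values within $\sqrt d+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [7]. Take $x=\sqrt k/4$ and a union bound over $T$. With probability tending to one as $k\to\infty$, the hypothesis then holds for all queries at once, with $\alpha=1/1000$ and $K=8$.

### B. One Coefficient in Sparse Regression

Let

$$Y=\gamma z_0+\sum_{i=1}^m b_iz_i+N,$$

where $z_0,\dots,z_m\in R^k$ are the design columns and $N$ is standard normal. The target is $\gamma$, and expert $i$ asserts $b_i=0$. Least squares verifies (A) with $\beta=0$ and

$$\lambda^{-1}=\min_{|T|=S}\operatorname{dist}\big(z_0,\operatorname{span}\{z_i:i\in T\}\big),$$

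provided this minimum is positive. So Theorem I gives a confidence interval for every such fixed design, however collinear the controls $z_1,\dots,z_m$ are. For random designs it gives the following.

**Theorem V (Sparse regression)** There are absolute constants $c,C>0$ with the following property. Let $m\ge k$, and let the rows of the design be independent centered Gaussian vectors with any covariance, independent of $N$. Suppose the regressor of interest has conditional variance $\tau^2>0$ given all the controls.

Then, with probability at least $1-e^{-k/64}$ over the design, one estimator has root mean squared error at most

$$\frac C\tau\Big(\frac1{\sqrt k}+\frac{s\log(em/k)}k\Big)$$

for all $\gamma$, all integers $1\le s\le ck/\log(em/k)$, and all $b$ with at most $s$ nonzero entries. The estimator does not use $s$, $\tau$ or the covariance.

---

*proof of Theorem V:* Put $\Lambda=\log(em/k)\ge1$. Let $S$ be the largest integer not exceeding $k/2$ with $S\log(em/S)\le k/64$.

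At $x=c_1k/\Lambda$, with $0<c_1<1$, we have

$$x\log(em/x)\le c_1k\,\big(2+\log(1/c_1)\big).$$

This function increases for $x\le m$. So $S\ge\lfloor c_1k/\Lambda\rfloor$ for a small absolute constant $c_1$. Take $c=c_1/8$. Whenever the stated range of $s$ is nonempty, we then have $S\ge c_1k/(2\Lambda)$ and $S\ge4s$.

Fix $T$ and condition on its columns. The squared distance from $z_0$ to their span is $\tau_T^2\chi_n^2$, where $\tau_T\ge\tau$ and $n\ge k-S\ge k/2$. We use the bound $P(\chi_n^2\le n/2)\le e^{-n/16}$ from [16].

There are at most $e^{k/64}$ sets $T$. So $\lambda\le2/(\tau\sqrt k)$ except with probability $e^{-k/64}$. Finally,

$$\kappa=8\lambda\sqrt H/S\le\lambda\sqrt k/S\le4\Lambda/(c_1\tau k),$$

and Theorem I completes the proof. **QED**

The debiased lasso ([22], [20], [11]) gives the order $k^{-1/2}+s\log m/k$ under conditions on the covariance of the controls. Cai and Guo [3] showed that this order is optimal for confidence intervals when that covariance is unknown and $s$ is at most a power of $m$ below $1/2$.

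Theorem V places no condition on the covariance of the controls, and replaces $\log m$ by $\log(em/k)$. When $m$ is proportional to $k$ the logarithm disappears, and the rate $k^{-1/2}$ persists up to sparsity of order $\sqrt k$.

## VII. Remarks on Weaker Noise Assumptions and on Computation

The affine bounds of [12] need only a bound on the noise covariance. Our theorems cannot hold in that generality. Let $\theta\in R^m$, let the target be $\sum_i\theta_i$, and let expert $i$ assert $\theta_i=0$. Then (A) holds with $\lambda=\sqrt S$ and $\beta=0$.

The noise $\pm\sqrt m\,e_j$, with uniform sign and index, has identity covariance. At $\theta=0$ it produces the same data as the parameter $\pm\sqrt m\,e_j$ without noise. So a single wrong expert forces an error of $\sqrt m/2$.

Theorem III establishes sharpness in the worst case over problems. For an individual problem the bound of Theorem I may be pessimistic, although Theorem IV identifies a broad family in which it has the right order. We do not have a formula for the minimax error of every individual problem.

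Both of our estimators search over exponentially many sets of experts, and the first also requires the median $\mu$. They establish what accuracy is statistically possible. It remains to determine for which families of experts the same accuracy can be reached by the convex programs that suffice in [12] when all the context is correct.
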